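# Finite-Sample Coverage for Posterior Projections onto Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projecting draws from an unconstrained posterior is a general way to impose parameter restrictions, but the resulting credible sets are known to have frequentist coverage only asymptotically and in special cases. We show that ordinary credible balls can have vanishing coverage, even after inflation by any fixed factor, and we give one correction that works for every closed convex constraint. Let $k$ be the local dimension of the projection, which for a polyhedron is the dimension of the face containing the projected posterior mean. In the Gaussian linear model it suffices that the squared radius, in units of the error variance, be at least the chi-squared quantile with $k+1$ degrees of freedom. The guarantee holds for every sample size, dimension and true value in the constraint set, and no smaller nondecreasing rule has this property. It follows from a pivot, given by a posterior tail probability along a ray, whose region has asymptotically exact coverage whenever the expected local dimension diverges. A second pivot is valid for unknown scale and any spherically symmetric error density, and extends the classical $F$ region to convex constraints.

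*Some key words:* Convexity; Credible set; Degrees of freedom; Frequentist coverage; Minkowski formula; Posterior projection.

## 1. INTRODUCTION

Restrictions such as positivity, monotonicity or a bound on a norm can greatly reduce uncertainty about a parameter. The size of the reduction depends on where the parameter lies relative to the boundary of the constrained space. That position is unknown, which makes it hard to report the reduction without overstating it.

Posterior projection imposes a restriction by mapping each unconstrained draw to the nearest admissible point. Patra & Dunson (2018) developed it for general constraints, following Dunson & Neelon (2003) and Lin & Dunson (2014), and proved that contraction rates survive the projection. Much less is known about coverage. Astfalck et al. (2026) give Bernstein–von Mises theorems for regular problems. Chakraborty & Ghosal (2021) and Wang & Ghosal (2023) find the limiting coverage of pointwise intervals in monotone regression.

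The closest finite-sample results are frequentist. When the truth is the apex of a cone, the squared length of the projection is chi-squared given the dimension of the selected face; see Takemura & Kuriki (1997), Susko (2013) and McCoy & Tropp (2014). Al Mohamad et al. (2020) and Cox & Shi (2023) use data-dependent degrees of freedom for the residual, which tests the constraint but does not locate the parameter. For the estimation error at an arbitrary truth, Meyer & Woodroofe (2000) bound its mean square by the expected dimension, and Bellec & Zhang (2021) give second-moment identities and confidence regions based on them. Bellec (2021) uses deviation bounds to construct adaptive confidence balls in isotonic, convex and unimodal regression.

The main contribution of this article is to show that the chi-squared calibration available at the apex of a cone holds at every point of every closed convex set, at the cost of exactly one degree of freedom. Away from an apex, the error is no longer chi-squared given the face. The proof instead balances faces of adjacent dimensions through integral identities of the type introduced by Minkowski and Hsiung (1954). All proofs are in Section 7.

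## 2. Theory & Methods

### 2.1. Notation and formulation

Let $X=\theta_0+\varepsilon\in\mathbb R^n$, where $\theta_0$ belongs to a linear space $\Theta\subseteq\mathbb R^n$ of dimension $d\geq1$, and let $\|\cdot\|$ be the Euclidean norm. A regression with design matrix $M$ is included by taking $\theta=M\beta$. For $M$ of full column rank, the norm is then proportional to the posterior Mahalanobis norm for $\beta$.

**Assumption 1.** The constrained space $\tilde\Theta\subseteq\Theta$ is closed and convex, and contains $\theta_0$.

**Assumption 2.** The error is $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known.

Both assumptions are in force until Section 4, where the second is relaxed. We place a flat prior on $\Theta$, so the unconstrained posterior density is $\pi(\theta\mid X)\propto\exp\{-\|X-\theta\|^2/(2\sigma^2)\}$.

Let $T$ be the metric projection of $\mathbb R^n$ onto $\tilde\Theta$. The projected posterior $\tilde\Pi(\cdot\mid X)$ is the conditional law of $\tilde\theta=T(X+\sigma Z')$, with $Z'$ standard normal. The projection of the unconstrained posterior mean is $\hat\theta=TX$.

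Fix $\alpha\in(0,1)$. Let $r_\alpha$ be the $1-\alpha$ posterior quantile of $\|\tilde\theta-\hat\theta\|$, and let $c_j$ be the square root of the $1-\alpha$ quantile of $\chi^2_j$. The ordinary credible ball has centre $\hat\theta$ and radius $r_\alpha$.

### 2.2. Failure of ordinary credible balls

The simplest constraint already causes a failure when it is repeated over many coordinates.

**Example 1.** Let $\tilde\Theta=[0,\infty)^n$, $\theta_0=0$ and $\sigma=1$. By the law of large numbers, $\|\hat\theta-\theta_0\|^2/n\to1/2$, while
$$r_\alpha^2/n\to E\{(Z_1+Z_2)_+-(Z_1)_+\}^2=3/4-1/\pi<1/2,$$
where $Z_1,Z_2$ are independent standard normals. Coverage tends to zero at every credibility level.

A common remedy is to inflate the radius by a constant. No constant works for all constraints.

**Proposition 1.** For every $L\ge1$ there is a sequence of polytopes and true values along which $\mathrm{pr}(\|\hat\theta-\theta_0\|\le Lr_\alpha)\to0$.

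### 2.3. Local dimension of the projection

The map $T$ is non-expansive and is the gradient of a convex function. Almost everywhere it therefore has a symmetric Jacobian $J$ with eigenvalues $\lambda_1,\ldots,\lambda_n\in[0,1]$.

**Definition 1.** The local dimension at $X$ is $k=\xi_1+\cdots+\xi_n$, where given $X$ the $\xi_i$ are independent Bernoulli variables whose means are the eigenvalues of $J(X)$.

For a polyhedron the eigenvalues are zero or one, so there is no randomization. In that case $k$ is almost surely the dimension of the face whose relative interior contains $\hat\theta$. On a curved boundary, each tangent direction is counted with a probability determined by the curvature. Frequentist probabilities below include the randomness of the $\xi_i$.

Write $D=E(k)$. For $y\in\tilde\Theta$, let $\delta(y)$ be the expected squared length of the projection of a standard normal vector onto the closed cone generated by $\tilde\Theta-y$. The next lemma collects bounds that follow by standard arguments; compare Meyer & Woodroofe (2000), Bellec (2018) and Bellec & Zhang (2021).

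**Lemma 1.** We have $\mathrm{var}(k)\le12D$ and
$$D\le\inf_{y\in\tilde\Theta}\big\{\delta(y)+\delta(y)^{1/2}\|y-\theta_0\|/\sigma\big\}.$$

### 2.4. Posterior tails along rays

**Definition 2.** For $j\ge1$ and $\theta\ne\hat\theta$, the radial tail probability of order $j$ is
$$p_j(\theta)=\frac{\int_1^\infty\tau^{j-1}\,\pi\{\hat\theta+\tau(\theta-\hat\theta)\mid X\}\,d\tau}{\int_0^\infty\tau^{j-1}\,\pi\{\hat\theta+\tau(\theta-\hat\theta)\mid X\}\,d\tau}.\tag{1}$$
We set $p_j(\hat\theta)=1$ for $j\geq1$, and $p_0\equiv0$.

The sequence $p_j(\theta)$ is nondecreasing in $j$. In polar coordinates about $\hat\theta$, $p_d(\theta)$ is the posterior probability of lying beyond $\theta$, given the direction. The order $j$ corresponds in the same way to the data-dependent prior $\|\theta-\hat\theta\|^{j-d}$. Under that prior, $\{\theta\in\Theta:p_j(\theta)\ge\alpha\}$ has posterior probability exactly $1-\alpha$. Ratios of one-dimensional integrals also appear in the Kac–Rice pivots of Taylor et al. (2016), which test a global null.

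## 3. Coverage on closed and convex sets

### 3.1. A pivot for every convex constraint

Our central result says that the order which calibrates (1) lies between $k$ and $k+1$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\alpha\in(0,1)$,
$$\mathrm{pr}\{p_{k+1}(\theta_0)<\alpha\}\;\le\;\alpha\;\le\;\mathrm{pr}\{p_k(\theta_0)<\alpha\}.\tag{2}$$

The theorem places no condition on the dimension, the smoothness of the boundary or the position of $\theta_0$ in $\tilde\Theta$. Consecutive orders are close when $k$ is large, so the resulting region is nearly exact.

**Corollary 1.** The region $C=\{\theta\in\tilde\Theta:p_{k+1}(\theta)\ge\alpha\}$ has coverage at least $1-\alpha$. If $D>0$, then
$$1-\alpha\le\mathrm{pr}(\theta_0\in C)\le1-\alpha+(2D)^{-1/2}+48/D.$$

Coverage therefore converges to $1-\alpha$ along any sequence of convex sets and true values with $D\to\infty$. This includes Example 1.

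### 3.2. Calibrated credible balls

The region $C$ lies inside a ball whose radius can be read from a chi-squared table.

**Theorem 2.** Under Assumptions 1 and 2,
$$\mathrm{pr}\big(\|\hat\theta-\theta_0\|\le\sigma c_{k+1}\big)\ge1-\alpha.\tag{3}$$
Conversely, suppose that $t_0\le t_1\le\cdots$ and that (3) holds with $t_k$ in place of $c_{k+1}$ for all polytopes in all dimensions. Then $t_j\ge c_{j+1}$ for every $j$.

Thus (3) gives the smallest universal nondecreasing rule, simultaneously at every value of $k$. Using it as a floor for the credible radius produces a set with both a Bayesian and a frequentist guarantee.

**Theorem 3.** Let $\rho=\max(r_\alpha,\sigma c_{k+1})$ and $\mathcal B=\{\theta\in\tilde\Theta:\|\theta-\hat\theta\|\le\rho\}$. Then $\tilde\Pi(\mathcal B\mid X)\ge1-\alpha$, $\mathrm{pr}(\theta_0\in \mathcal B)\ge1-\alpha$, and
$$\{E(\rho^2)\}^{1/2}\le\sigma\big[(D+1)^{1/2}+\{2\log(1/\alpha)\}^{1/2}+6\big].$$

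The unconstrained ball has radius about $\sigma d^{1/2}$. Theorem 3 replaces $d$ by $D$ with leading constant one. By Lemma 1, $D$ is small whenever $\theta_0$ is near a point with a small tangent cone. This does not conflict with the limits on adaptation found by Li (1989), because coverage is required only over $\tilde\Theta$.

When $d$ is taken into account, $k+1$ may be replaced by $\min(k+1,d)$ in (2) and (3). The radius $\rho$ then never exceeds the unconstrained radius $\sigma c_d$.

A posterior draw is marginally distributed as $T(\theta_0+2^{1/2}\sigma Z)$ with $Z$ standard normal. Applying (3) at that noise level gives a finite-sample contraction bound.

**Corollary 2.** Let $\tilde k$ be the local dimension at the point $X+\sigma Z'$ that generates $\tilde\theta$. Then
$$E\big\{\tilde\Pi\big(\|\tilde\theta-\theta_0\|>2^{1/2}\sigma c_{\tilde k+1}\mid X\big)\big\}\le\alpha.$$

## 4. Unknown scale and other likelihoods

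### 4.1. Spherically symmetric errors

**Assumption 3.** The error $\varepsilon$ has a spherically symmetric density on $\mathbb R^n$, which need not be known.

In the Gaussian model, integrating out $\sigma$ against the prior $1/\sigma$ gives the kernel $\|X-\theta\|^{-n}$. For $1\le j\le n-1$, let $p_j^*(\theta)$ be (1) with this kernel in place of $\pi$. It equals one if $\theta=\hat\theta$ and zero if $X=\hat\theta\neq\theta$. Set $p_0^*\equiv0$, and $p_j^*\equiv1$ for $j\ge n$.

**Theorem 4.** Under Assumptions 1 and 3, the region $C^*=\{\theta\in\tilde\Theta:p^*_{k+1}(\theta)\ge\alpha\}$ satisfies $\mathrm{pr}(\theta_0\in C^*)\ge1-\alpha$.

No replicates, variance estimate or moment conditions are needed, and $d=n$ is allowed. Unless the local dimension is close to or above $n/2$, the region lies inside a familiar ball.

**Corollary 3.** Let $j=k+1$ and suppose $2j\le n$. Put $\kappa=jF_{j,n-j}/(n-j)$, where $F_{j,n-j}$ is the $1-\alpha$ quantile of the $F$ distribution. If $\kappa\le1$, then
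$$C^*\subseteq\big\{\theta:\|\theta-\hat\theta\|^2\le\kappa\,\|X-\hat\theta\|^2\big\}.$$

This is the classical confidence region for a linear model with $k+1$ parameters.

### 4.2. Regular models with linear inequalities

Now let $\tilde\Theta=\{\theta\in\mathbb R^d:H\theta\le b\}$ be a fixed polyhedron in an arbitrary model. Let $\bar\theta_n$ and $\Sigma_n$ be the unconstrained posterior mean and covariance. Project $\bar\theta_n$ in the norm $(\theta^T\Sigma_n^{-1}\theta)^{1/2}$, obtaining $\hat\theta_n$ on a face of dimension $k_n$.

**Corollary 4.** Let $\theta_n\in\tilde\Theta$ be any sequence of true values. Suppose that $n^{1/2}(\bar\theta_n-\theta_n)\to N(0,\Sigma)$ in distribution and $n\Sigma_n\to\Sigma$ in probability, with $\Sigma$ positive definite. Then
$$\liminf_{n\to\infty}\mathrm{pr}\big\{(\hat\theta_n-\theta_n)^T\Sigma_n^{-1}(\hat\theta_n-\theta_n)\le c^2_{k_n+1}\big\}\ge1-\alpha.$$

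The true values may approach the boundary at any rate, and no preliminary test of which constraints bind is required.

## 5. Examples

### 5.1. Shape and order restrictions

In monotone regression, $k$ is the number of constant pieces of $\hat\theta$. If a fit to 1000 observations has nine pieces, the 95% ball in (3) has squared radius $18.3\sigma^2$. Without the constraint it is $1074.7\sigma^2$. If the truth has $m$ pieces, then $\delta(\theta_0)\le m\log(en/m)$ (Bellec, 2018). The squared radius thus matches the usual adaptive risk bound for $\hat\theta$, with no further logarithmic factor.

For a general partial order, $k$ is the number of connected level sets of $\hat\theta$. In univariate convex regression it is one more than the number of linear pieces. Corollary 4 applies to stochastically ordered contingency tables with cell probabilities bounded away from zero.

### 5.2. Norm restrictions

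Under $\|\beta\|_1\le\lambda$ with a design of full column rank, $k+1$ is the number of nonzero coefficients whenever the constraint is active.

The Euclidean ball gives a direct check of Theorem 4. Let $\tilde\Theta=\{\theta\in\mathbb R^n:\|\theta\|\le\lambda\}$ and $\theta_0=0$. When $\|X\|>\lambda$, the variable $k$ is binomial with $n-1$ trials and success probability $q=\lambda/\|X\|$. For $k\le n-2$, a change of variable shows that $p^*_{k+1}(0)$ is the upper tail at $q$ of the $\mathrm{Beta}(k+1,n-k-1)$ law. This equals the binomial distribution function at $k$, so here the pivot is the exact binomial $p$-value.

## 6. SUMMARY & FUTURE RESEARCH

One observable quantity, the local dimension of the projection, calibrates credible sets under every closed convex constraint. The finite-sample results assume a flat prior, a correct constraint and spherical errors. They concern sets for the whole parameter, and we do not claim that the radius is minimax for every convex set. Open directions include informative priors, short intervals for single functionals, and coverage of $T\theta_0$ when the constraint is false. A non-convex space such as a Stiefel manifold can be handled through its closed convex hull, but a direct treatment may give smaller regions.

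## REFERENCES

AL MOHAMAD, D., VAN ZWET, E. W., CATOR, E. & GOEMAN, J. J. (2020). Adaptive critical value for constrained likelihood ratio testing. *Biometrika* 107, 677–688.

ASTFALCK, L., SEN, D., PATRA, S., CRIPPS, E. & DUNSON, D. (2026). Posterior projection for inference in constrained spaces. arXiv:1812.05741, revised version.

BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46, 745–780.

BELLEC, P. C. (2021). Adaptive confidence sets in shape restricted regression. *Bernoulli* 27, 66–92.

BELLEC, P. C. & ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

CHAKRABORTY, M. & GHOSAL, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Annals of Statistics* 49, 1011–1028.

COX, G. & SHI, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* 90, 201–228.

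DUNSON, D. B. & NEELON, B. (2003). Bayesian inference on order-constrained parameters in generalized linear models. *Biometrics* 59, 286–295.

HOFFMAN, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

HSIUNG, C.-C. (1954). Some integral formulas for closed hypersurfaces. *Mathematica Scandinavica* 2, 286–294.

LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17, 1001–1008.

LIN, L. & DUNSON, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* 101, 303–317.

MCCOY, M. B. & TROPP, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry* 51, 926–963.

MEYER, M. & WOODROOFE, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28, 1083–1104.

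PATRA, S. & DUNSON, D. B. (2018). Constrained Bayesian inference through posterior projections. arXiv:1812.05741.

SUSKO, E. (2013). Likelihood ratio tests with boundary constraints using data-dependent degrees of freedom. *Biometrika* 100, 1019–1023.

TAKEMURA, A. & KURIKI, S. (1997). Weights of $\bar\chi^2$ distribution for smooth or piecewise smooth cone alternatives. *Annals of Statistics* 25, 2368–2387.

TAYLOR, J. E., LOFTUS, J. R. & TIBSHIRANI, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics* 44, 743–770.

WANG, K. & GHOSAL, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. *Annals of Statistics* 51, 1376–1400.

## 7. Supplementary material

### 7.1. Two integral identities

Translate so that $\theta_0=0$ and, under Assumption 2, rescale so that $\sigma=1$. Write $z$ for the data, and put
$$w=Tz,\qquad v=z-w,\qquad s=\langle w,v\rangle.$$
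The projection inequality states that $\langle v,y-w\rangle\le0$ for $y\in\tilde\Theta$. Taking $y=0$ gives $s\ge0$. Since $T(z+tv)=w$ for $t\ge-1$, we also have $Jv=0$.

Choose measurably an orthonormal eigenbasis $e_1,\ldots,e_n$ of $J$, and set
$$P=\textstyle\sum_i\xi_ie_ie_i^T,\qquad Q=I-P,\qquad u=Pw,\qquad a=Qw.$$
Then $P$ has rank $k$ and $Pv=0$ almost surely. Hence
$$\langle u,v\rangle=0,\qquad\langle a,v\rangle=s,\qquad\|w\|^2=\|u\|^2+\|a\|^2.\tag{S1}$$
Let $E_z$ denote expectation over the $\xi_i$ for fixed $z$.

Call a function $G(w,v)$ on $\mathbb R^n\times\mathbb R^n$ *regular at $z$* if, near $(Tz,z-Tz)$, it is a $C^1$ function or the minimum of two such functions. Its derivatives are those of the smaller function, with ties broken by a fixed rule. The composition $G(Tz,z-Tz)$ is locally Lipschitz. It obeys the chain rule almost everywhere, because two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

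**Lemma 2.** Fix $j\ge1$ and write
$$A_G=jG+\langle u,\nabla_wG\rangle,\qquad B_G=\langle a,\nabla_vG\rangle,\qquad\Gamma_G=-(n-j)G-\langle v,\nabla_vG\rangle.$$

(i) If $G$ is regular at every $z$ and vanishes for large $\|w+v\|$, then
$$\int E_z\big[\mathbb 1_{k=j}A_G+\mathbb 1_{k=j-1}B_G\big]\,dz=0.$$

(ii) If $n\ge2$, $G$ is regular at every $z\ne0$, and $h$ is continuous with compact support in $(0,\infty)$, then
$$\int h(\|z\|)\,E_z\big[\mathbb 1_{k=j}\{\langle v,z\rangle A_G+\|u\|^2\Gamma_G\}+\mathbb 1_{k=j-1}\{\langle v,z\rangle B_G+\langle a,z\rangle\Gamma_G\}\big]\,dz=0.$$

*Proof.* If a locally Lipschitz map from $\mathbb R^n$ to itself has one compactly supported component, its Jacobian determinant integrates to zero. This is Stokes' theorem for smooth maps, and follows in general by mollification.

Apply this to a map $z\mapsto F(Tz,z-Tz)$, whose Jacobian is $F_wJ+F_v(I-J)$. This matrix sends $e_i$ to $E_z\{(F_wP+F_vQ)e_i\}$, and the random vectors $(F_wP+F_vQ)e_i$ are independent. Multilinearity of the determinant gives
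$$\int E_z\det(F_wP+F_vQ)\,dz=0.\tag{S2}$$

Fix $\tau>0$. For $F=v+\tau w$ the matrix in (S2) is $\tau P+Q$, with determinant $\tau^k$ and inverse $\tau^{-1}P+Q$. Define the operator $\partial=\tau^{-1}P\nabla_w+Q\nabla_v$. By Cramer's rule, replacing the $i$th component of this $F$ by a function $\psi$ changes the determinant to $\tau^k\partial_i\psi$. Replacing the $i$th and $l$th components by $\psi$ and $\chi$ changes it to $\tau^k(\partial_i\psi\,\partial_l\chi-\partial_l\psi\,\partial_i\chi)$.

For (i), take $\psi=w_iG$ and sum (S2) over $i$. This gives
$$\int E_z\big[\tau^{k-1}\{kG+\langle u,\nabla_wG\rangle\}+\tau^k\langle a,\nabla_vG\rangle\big]\,dz=0.$$
The left side is a polynomial in $\tau$, as the first term vanishes when $k=0$. Its coefficient of $\tau^{j-1}$ gives (i).

For (ii), take $\psi_{il}=(w_iv_l-w_lv_i)G$ and $\chi=\int_0^{\|w+v\|}t\,h(t)\,dt$. We may multiply $G$ by a smooth function of $\|w+v\|$ that is compactly supported in $(0,\infty)$ and equals one near the support of $h$. This leaves the determinants unchanged, so (S2) applies.

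By antisymmetry of $\psi_{il}$, the determinants for $i<l$ sum to $\tau^k\sum_{i,l}\partial_i\psi_{il}\,\partial_l\chi$. Using $Pv=0$, the vector with $l$th entry $\sum_i\partial_i\psi_{il}$ is
$$\big[\tau^{-1}\{kG+\langle u,\nabla_wG\rangle\}+\langle a,\nabla_vG\rangle\big]v+Ga-\{(n-k)G+\langle v,\nabla_vG\rangle\}w.$$
Also $\partial\chi=h(\|z\|)(\tau^{-1}u+a+v)$. The inner products of $\tau^{-1}u+a+v$ with $v$, $a$ and $w$ are respectively
$$\langle v,z\rangle,\qquad\langle a,z\rangle,\qquad\tau^{-1}\|u\|^2+\langle a,z\rangle.$$
Substituting these and taking the coefficient of $\tau^{j-1}$ gives (ii). ∎

### 7.2. The test functions

We treat two cases together. In the *Gaussian case*, $f$ is the standard normal density on $\mathbb R^n$ and $p_j$ means $p_j(0)$. In the *scale-free case*, $f(y)=\|y\|^{-n}$ and $p_j$ means $p_j^*(0)$. In both cases $\nabla f(y)=-g(y)y$ with $g>0$, and in the Gaussian case $g=f$.

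Let $\omega^-=\alpha\mathbb 1_{(0,1)}$ and $\omega^+=(1-\alpha)\mathbb 1_{(1,\infty)}$. For $j\ge1$ define
$$G_j^\pm=\int\tau^{j-1}f(v+\tau w)\,\omega^\pm(\tau)\,d\tau,\qquad N_j^\pm=\int\tau^{j-1}g(v+\tau w)\,\omega^\pm(\tau)\,d\tau.$$
Put $G_j=\min(G_j^-,G_j^+)$, choosing the minus branch at ties. The plus branch is selected exactly when $p_j<\alpha$. At the apex of a cone, the Gaussian $G_j/f(z)$ is the usual solution of Stein's equation for the $\chi_j$ law.

In the Gaussian case $G_j^-$ is smooth, while $G_j^+$ is smooth for $w\ne0$ and tends to infinity as $w\to0$. Thus $G_j$ is regular at every $z$.

In the scale-free case let $j\le n-1$ and consider a point with $s\ge0$. Then $G_j^-$ is smooth nearby if $v\ne0$, and
$$G_j^+=(1-\alpha)\int_0^1t^{n-j-1}\|tv+w\|^{-n}\,dt$$
is smooth nearby if $w\ne0$. The first tends to infinity as $v\to0$, and the second as $w\to0$. Thus $G_j$ is regular at every $z\ne0$. For $v\neq0$ we also have $G_n=G_n^-$, since $G_n^+=\infty$.

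**Lemma 3.** Let $A=kG_k+\langle u,\nabla_wG_k\rangle$, with $A=0$ if $k=0$, and let $B=\langle a,\nabla_vG_{k+1}\rangle$. In the Gaussian case,
$$\alpha-\mathbb 1(p_k<\alpha)\;\le\;\frac{A+B}{f(z)}\;\le\;\alpha-\mathbb 1(p_{k+1}<\alpha).\tag{S3}$$
In the scale-free case the second inequality holds whenever $v\ne0$.

*Proof.* Note that $v\ne0$ implies $k\le n-1$. If $w=0$, then $A+B=\alpha f(z)\mathbb 1(k\ge1)$ and (S3) holds. Suppose $w\ne0$. By (S1), the values of $A$ and $B$ on the two branches are
$$A^\pm=kG_k^\pm-\|u\|^2N_{k+2}^\pm,\qquad B^\pm=-sN_{k+1}^\pm-\|a\|^2N_{k+2}^\pm.$$
We take these finite expressions as definitions, except that for $k=0$ we put $A^+=0$ and $A^-=\alpha f(v)$. Since
$$\frac d{d\tau}\{\tau^kf(v+\tau w)\}=k\tau^{k-1}f(v+\tau w)-\tau^k(s+\tau\|w\|^2)\,g(v+\tau w),$$
integration against $\omega^\pm$ gives
$$A^-+B^-=\alpha f(z),\qquad A^++B^+=(\alpha-1)f(z).\tag{S4}$$
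If $p_k\ge\alpha$, both minus branches are selected. If $p_{k+1}<\alpha$, both plus branches are selected. In either event (S3) follows from (S4).

It remains to consider $p_k<\alpha\le p_{k+1}$. Write $\Delta$ for the plus value less the minus value. Then
$$A+B=A^++B^-=\alpha f(z)+\Delta A=(\alpha-1)f(z)-\Delta B.\tag{S5}$$
We have $\Delta A\le-\|u\|^2\Delta N_{k+2}$. For $k\ge1$ this is because $\Delta G_k<0$, and for $k=0$ it is immediate. Also $\Delta N_{k+1}\le\Delta N_{k+2}$, because $(\tau-1)(\omega^+-\omega^-)\ge0$.

If $\Delta N_{k+2}\ge0$, then $\Delta A\le0$. Otherwise $\Delta N_{k+1}$ and $\Delta N_{k+2}$ are both negative, so $\Delta B\ge0$. Either way (S5) gives $A+B\le\alpha f(z)$.

In the Gaussian case $\Delta N_{k+1}=\Delta G_{k+1}\ge0$. Hence $\Delta B\le0$, and (S5) gives $A+B\ge(\alpha-1)f(z)$. ∎

### 7.3. Coverage

*Proof of Theorem 1.* Since $s\ge0$, we have $f(v+\tau w)\le\exp(-\|v\|^2/2-\tau^2\|w\|^2/2)$. Bound $G_j$ by $G_j^-$ when $\|w\|\le1$ and by $G_j^+$ otherwise. This shows that $G_j\le K_j\exp(-\|z\|^2/8)$ for a constant $K_j$.

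Let $\zeta$ be smooth, compactly supported and equal to one near the origin. Apply Lemma 2(i) to $G_j\,\zeta\{(w+v)/L\}$ and sum over $j=1,\ldots,n+1$. The terms containing $\nabla\zeta$ have integral $O(1/L)$. The remaining integrand is $\zeta(z/L)E_z(A+B)$, and $|A+B|\le f(z)$ by Lemma 3. Letting $L\to\infty$ gives
$$E\{(A+B)/f(z)\}=\int E_z(A+B)\,dz=0.$$
Taking expectations in (S3) proves (2).

If $k=d$, then $P$ is the projection onto $\Theta$, so $a=0$ and $B^\pm=0$. By (S4), the first inequality in (S3) is then an equality. Hence $k+1$ may be replaced by $\min(k+1,d)$. ∎

*Proof of Theorem 2.* For $w\ne0$, $p_j$ is the probability that $\tau>1$ under the density proportional to
$$\tau^{j-1}\exp(-\tau^2\|w\|^2/2-\tau s),\qquad\tau>0.\tag{S6}$$
The factor $e^{-\tau s}$ is nonincreasing, so removing it can only increase this probability. Hence $p_j$ is at most the upper tail of $\chi^2_j$ at $\|w\|^2$. Thus $\|w\|>c_{k+1}$ implies $p_{k+1}<\alpha$, and (3) follows from Theorem 1.

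For the converse, suppose $t_j<c_{j+1}$ and choose $\max(t_j,0)<r_1<r_2<c_{j+1}$. Take $\theta_0=0$ and a polytope in $\mathbb R^{j+1}$ lying between the centred balls of radii $r_1$ and $r_2$. When $\|z\|>r_2$, the projection lies on the boundary, so $k\le j$ and $\|w\|\ge r_1>t_k$. This event has probability greater than $\alpha$. ∎

*Proof of Theorem 4.* For $n=1$ there is nothing to prove. For $n\ge2$, use the scale-free test functions and put $\epsilon_j=\alpha-\mathbb 1(p_j<\alpha)$. Each branch of $G_j$ is homogeneous of degree $-n$ in $(w,v)$. Euler's relation, followed by integration of the derivative of $\tau^jf(v+\tau w)$, gives
$$\Gamma_{G_j}=jG_j+\langle w,\nabla_wG_j\rangle=\epsilon_jf(z).$$
Summing Lemma 2(ii) over $j=1,\ldots,n-1$ yields $\int h(\|z\|)E_z(\Lambda)\,dz=0$, where
$$\Lambda=\mathbb 1_{k\le n-1}\{\langle v,z\rangle A+\|u\|^2\epsilon_kf(z)\}+\mathbb 1_{k\le n-2}\{\langle v,z\rangle B+\langle a,z\rangle\epsilon_{k+1}f(z)\}.$$
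The three weights $\langle v,z\rangle=\|v\|^2+s$, $\|u\|^2$ and $\langle a,z\rangle=\|a\|^2+s$ are nonnegative and sum to $\|z\|^2$. Also $\epsilon_k\le\epsilon_{k+1}$. We claim that
$$\Lambda\le\|z\|^2f(z)\,\epsilon_{k+1}.\tag{S7}$$

If $v=0$, this is immediate, since $\epsilon_{k+1}=\alpha>0$ when $k\ge n-1$. If $v\ne0$ and $k\le n-2$, it follows from Lemma 3.

If $v\ne0$ and $k=n-1$, then $a$ is parallel to $v$. The second brace in $\Lambda$, evaluated with $G_n=G_n^-$, equals
$$\langle v,z\rangle\langle a,\nabla_vG_n\rangle-\langle a,z\rangle\langle v,\nabla_vG_n\rangle=0.$$
It may therefore be included in $\Lambda$, and Lemma 3 again gives (S7).

Consequently $\int h(\|z\|)\|z\|^{2-n}E_z(\epsilon_{k+1})\,dz\ge0$ for every nonnegative continuous $h$ with compact support in $(0,\infty)$. Functions of the form $h(\|z\|)\|z\|^{2-n}$ approximate any spherically symmetric density in $L_1$. Hence $E(\epsilon_{k+1})\ge0$, which is the assertion. ∎

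*Proof of Corollary 3.* If $X=\hat\theta$, then $C^*=\{\hat\theta\}$. Otherwise take $\theta\in\tilde\Theta$ with $R=\|\theta-\hat\theta\|/\|X-\hat\theta\|>\kappa^{1/2}$. Let $c\ge0$ be the cosine of the angle between $X-\hat\theta$ and $\hat\theta-\theta$. Then $p_j^*(\theta)=\mathrm{pr}_c(t>R)$, where $t>0$ has density proportional to $t^{j-1}(1+2ct+t^2)^{-n/2}$. When $c=0$, $t^2$ is a ratio of independent $\chi^2_j$ and $\chi^2_{n-j}$ variables.

The variable $m=\min(t,1/t)$ has density on $(0,1)$ proportional to
$$(m^{j-1}+m^{n-j-1})(1+2cm+m^2)^{-n/2}.$$
Its ratio to the density for $c=0$ is nonincreasing in $m$. Since $\kappa\le1$,
$$\mathrm{pr}_c(t\le\kappa^{1/2})=E_c\big\{\mathbb 1(m\le\kappa^{1/2})/(1+m^{n-2j})\big\}.$$
The integrand is nonincreasing because $2j\le n$. The probability is therefore at least its value at $c=0$, which is $1-\alpha$. Hence $p_j^*(\theta)<\alpha$. ∎

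*Proof of Corollary 4.* In local coordinates the constraint is $K_n=\{y:Hy\le b_n\}$, where $b_n=n^{1/2}(b-H\theta_n)\ge0$. It suffices to argue along a subsequence on which $b_n\to b_\infty$, with infinite entries allowed. Let $K=\{y:Hy\le b_\infty\}$.

Limits of points of $K_n$ lie in $K$. Conversely, the bound of Hoffman (1952) states that $\mathrm{dist}(y,K_n)\le C_H\|(Hy-b_n)_+\|$, with $C_H$ depending only on $H$. So each point of $K$ is a limit of points of $K_n$.

By Skorokhod's representation we may assume that $n^{1/2}(\bar\theta_n-\theta_n)$ and $n\Sigma_n$ converge almost surely. Then $n^{1/2}(\hat\theta_n-\theta_n)$ converges to the projection $w$ of a $N(0,\Sigma)$ vector onto $K$, in the norm defined by $\Sigma^{-1}$. A constraint that is slack at $w$ is eventually slack at $\hat\theta_n$. Hence $\liminf k_n\ge k$, the dimension of the face containing $w$.

Applying (3) at levels $\alpha'\downarrow\alpha$ gives $\mathrm{pr}(w^T\Sigma^{-1}w<c_{k+1}^2)\ge1-\alpha$. Fatou's lemma completes the proof. ∎

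### 7.4. Size and exactness

*Proof of Lemma 1.* Stein's identity gives
$$D=E(\mathrm{tr}J)=E\langle z,w\rangle=E(\|w\|^2+s).\tag{S8}$$
The second-order Stein formula for Lipschitz maps (Bellec & Zhang, 2021) states that $E(\langle z,w\rangle-\mathrm{tr}J)^2=E(\|w\|^2+\mathrm{tr}J^2)$. Since $\mathrm{var}(k\mid z)=\mathrm{tr}(J-J^2)$, it follows that $E(\langle z,w\rangle-k)^2\le2D$.

The gradient of $\langle z,w\rangle$ is $w+Jw$. The Gaussian Poincaré inequality therefore bounds its variance by $4D$. Hence $\mathrm{var}(k)\le(2+2^{1/2})^2D\le12D$.

For $y\in\tilde\Theta$, let $\ell$ be the length of the projection of $z$ onto the closed cone generated by $\tilde\Theta-y$. Then $\langle z,y'-y\rangle\le\ell\|y'-y\|$ for all $y'\in\tilde\Theta$. For $y'=T(y+z)$, the projection inequality gives $\|y'-y\|^2\le\langle z,y'-y\rangle$, so $\|y'-y\|\le\ell$. Since $T$ is non-expansive, $\|w-y\|\le\ell+\|y\|$. Therefore
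$$D=E\langle z,w-y\rangle\le E\{\ell(\ell+\|y\|)\}\le\delta(y)+\delta(y)^{1/2}\|y\|.\qquad∎$$

*Proof of Corollary 1.* The lower bound is Theorem 1. For the upper bound, let $w\ne0$ and $j\ge1$, and let $m_j$ be the integral of (S6). Integration by parts gives $jm_j=sm_{j+1}+\|w\|^2m_{j+2}$. The sequence $m_j$ is log-convex, so
$$(j+1)m_{j+1}=sm_{j+2}+\|w\|^2m_{j+3}\ge(m_{j+2}/m_{j+1})\,jm_j.$$
Under (S6) this says that $\mathrm{var}(\tau)\le\{E(\tau)\}^2/j$. Hence
$$p_{j+1}-p_j=\mathrm{cov}\{\tau,\mathbb 1(\tau>1)\}/E(\tau)\le1/(2j^{1/2}).$$
This bound is trivially true when $w=0$. It follows that
$$\mathrm{pr}(p_{k+1}\ge\alpha)\le\mathrm{pr}\{p_k\ge\alpha-(2D)^{-1/2}\}+\mathrm{pr}(k<D/2).$$
The first term is at most $1-\alpha+(2D)^{-1/2}$ by (2). The second is at most $48/D$ by Lemma 1 and Chebyshev's inequality. ∎

*Proof of Theorem 3.* Credibility follows from the definition of $r_\alpha$, and coverage from (3). For the size, define
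$$S(z)=\sup_{y\in\tilde\Theta}\{\langle z,y\rangle-\|y\|^2/2\}=\|w\|^2/2+s.$$
The objective defining $S(z+Z')$ is strongly concave with maximizer $\tilde\theta$. Evaluating it at $w$ gives
$$S(z+Z')\ge S(z)+\langle Z',w\rangle+\|\tilde\theta-w\|^2/2.$$
On $\tilde\Theta$ we have $\langle z,y\rangle\le\langle w,y\rangle+s$, so $S(2^{1/2}z)\le\|w\|^2+2^{1/2}s$. Since $z+Z'$ has the law of $2^{1/2}z$, (S8) gives
$$E\|\tilde\theta-w\|^2\le E\{\|w\|^2+2(2^{1/2}-1)s\}\le D.$$

Let $\mu(z)=\{E(\|\tilde\theta-w\|^2\mid z)\}^{1/2}$. Then $E(\mu)\le D^{1/2}$. The function $\mu$ is 2-Lipschitz, so $\mathrm{var}(\mu)\le4$. With $\gamma=\{2\log(1/\alpha)\}^{1/2}$, Gaussian concentration gives $r_\alpha\le\mu+\gamma$ and $c_{k+1}\le(k+1)^{1/2}+\gamma$. Thus
$$\rho\le\gamma+(D+1)^{1/2}+|\mu-E(\mu)|+|k-D|/(D+1)^{1/2}.$$
The last two terms have root mean squares at most $2$ and $12^{1/2}$, whose sum is less than 6. ∎

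*Proof of Proposition 1.* Let $\eta=1/(4L)$, $\theta_0=0$ and
$$\tilde\Theta=\{(y_0,\ldots,y_m):0\le y_0\le1,\ |y_i|\le\eta m^{-1/2}y_0\text{ for }1\le i\le m\}.$$
The projection of $z$ maximizes $\langle z,y\rangle-\|y\|^2/2$. Put $c=z_0+\eta m^{-1/2}\sum_{i\ge1}|z_i|$. The objective is at most $cy_0$ everywhere on $\tilde\Theta$, and at least $c-1$ at a suitable vertex. When $c>0$, the projection therefore has $y_0\ge1-1/c$.

As $m\to\infty$, $c\to\infty$ in probability, both for $z$ and for $z+Z'$. Hence $\hat\theta$ and $\tilde\theta$ both lie within $\eta+o_p(1)$ of $(1,0,\ldots,0)$, and $\|\hat\theta-\theta_0\|\ge1-o_p(1)$. Markov's inequality, applied to the posterior probability, gives $r_\alpha\le2\eta+o_p(1)$. Thus $Lr_\alpha\le1/2+o_p(1)$, and coverage tends to zero. ∎
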